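\documentclass[a4paper,UKenglish]{lipics-v2021}
\hideLIPIcs
\nolinenumbers
\usepackage{tikz}

\title{Baba is You is Undecidable with a One-Tile Hallway, or with Unbounded Stacks on 66 Tiles}
\author{Claude}{}{}{}{}
\date{Autonomous unpublished manuscript}
\titlerunning{Baba is You with a One-Tile Hallway or 66 Tiles}
\authorrunning{Claude}
\Copyright{Claude}
\ccsdesc[300]{Theory of computation~Problems, reductions and completeness}
\keywords{Baba is You, Undecidability, Counter machines, Post correspondence problem}

\newcommand{\rl}[1]{\textsc{#1}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bo}{\mathbf{o}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}

\begin{document}
\maketitle

\begin{abstract}
The puzzle game \textit{Baba is You} is known to be undecidable when levels have an infinite hallway two tiles tall (Geller, 2022), and on $8\times17$ levels when objects may be stacked without limit (Abel and Hendrickson, FUN 2024). We sharpen both results. First, an infinite hallway of any positive height gives undecidability, even if the only words are \rl{is}, \rl{you}, \rl{win} and five ordinary nouns. In a winning play of our levels nothing is created or destroyed, and only two objects enter the hallway. For this vocabulary two is optimal, since winning with at most one object in the hallway is decidable. Second, with unlimited stacks and no hallway, winnability is undecidable on $2\times33$ levels with one fixed arrangement of words. This lowers the area from 136 tiles to 66.
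\end{abstract}

\section{Introduction}

A one-player puzzle can be undecidable only if a single instance may have infinitely many states. Braid \cite{hamilton} and several Mario games \cite{mario} get these states from unbounded crowds of enemies, and Recursed \cite{recursed} gets them from nested rooms. Once a game is known to be undecidable, it is natural to ask how much of the game is responsible.

\textit{Baba is You} is a block-pushing game in which some blocks are words, and the sentences they spell are the rules in force. The player controls whatever is \rl{you} and tries to touch something that is \rl{win}. A tile can hold at most six copies of an object, so an ordinary level has finitely many states and the unmodified game is decidable \cite{geller}. We study the following two generalizations.

\begin{definition}
For $h\ge1$, an instance of \textsc{baba+}$h$ is a finite rectangular level whose right side opens onto an infinite, initially empty hallway $h$ tiles tall. The top and bottom of the hallway act as the level border. An instance of \textsc{baba-stack} is a finite rectangular level with no hallway and no limit on the number of objects on a tile. In both problems, the question is whether some finite sequence of moves wins.
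\end{definition}

Rodriguez \cite{rodriguez} sketched a simulation of Rule 110 on an infinite grid. Geller \cite{geller} gave a formal proof that \textsc{baba+2} is undecidable. That reduction fills the hallway with unboundedly many new objects and uses its two rows to compare two strings. It also draws on much of the game's vocabulary, including \rl{more}, \rl{move}, \rl{push}, \rl{stop}, \rl{open}, \rl{shut}, \rl{sink}, \rl{on}, \rl{not} and \rl{without}. We show that none of this is necessary.

\begin{theorem}\label{thm:hall}
For every $h\ge1$, \textsc{baba+}$h$ is undecidable. The halting problem many-one reduces to it using levels with the following properties.
\begin{enumerate}
\item The only words are \rl{is}, \rl{you}, \rl{win}, \rl{baba}, \rl{keke}, \rl{moon}, \rl{rock} and \rl{skull}.
\item The height of the level depends only on $h$.
\item In every winning play, no object is created, destroyed or transformed, no tile holds more than two objects, and at most two objects ever enter the hallway.
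\end{enumerate}
If one object is allowed to start in the hallway, then a single such level suffices for each $h$: the set of starting positions of that object from which the level can be won is RE-complete.
\end{theorem}

In particular, a fixed finite collection of objects is enough. Call a level \emph{basic} if its only words are \rl{is}, \rl{you}, \rl{win} and names of ordinary objects (which excludes special nouns such as \rl{empty}, \rl{text} and \rl{level}). Theorem~\ref{thm:hall} is tight in three respects. A hallway of height zero leaves the game decidable. A basic level missing any of \rl{is}, \rl{you} and \rl{win} cannot be won. Finally, the second object in the hallway is needed.

\begin{proposition}\label{prop:one}
It is decidable whether a basic instance of \textsc{baba+}$h$ has a winning play during which the hallway never holds more than one object.
\end{proposition}

Geller also suggested lifting the limit on stacks instead of adding a hallway. In that model, Abel and Hendrickson \cite{ah} built a universal counter machine in an $8\times17$ level, which gives undecidability on 136 tiles. Our second theorem uses less than half of that area. It concerns winnability only, and we make no claim about their further notion of universal computation.

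\begin{theorem}\label{thm:stack}
\textsc{baba-stack} is undecidable on $2\times33$ levels. This holds for a family of levels in which no two words share a tile, and which differ only in the numbers of rocks on ten fixed tiles.
\end{theorem}

Section~\ref{sec:back} states the mechanics and the undecidable problems that we use. Section~\ref{sec:hall} proves Theorem~\ref{thm:hall} and Proposition~\ref{prop:one}, and Section~\ref{sec:stack} proves Theorem~\ref{thm:stack}.

\section{Background}\label{sec:back}

\subsection{More on the mechanics}

We write words in small capitals and the objects they name in lower case. As in \cite{geller}, we disregard the limits at which the game engine abandons a level as too complex. Our proofs work from the mechanics stated here; the levels have not been run in the commercial engine.

On each turn the player picks one of four directions or waits. Three things then happen, in order.
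\begin{enumerate}
\item Each object that is \rl{you} tries to step in the chosen direction. An object stepping into a word pushes the entire unbroken line of words ahead of it by one tile. The step fails if the object, or that line of words, is against the border. In our levels, objects other than words never obstruct anything.
\item The rules are read again, from left to right and from top to bottom. For distinct nouns $X$ and $Y$, the rule $X$ \rl{is} $Y$ transforms each $X$ into a $Y$.
\item The player wins if an object that is \rl{you} is itself \rl{win}, or shares a tile with an object that is \rl{win}.
\end{enumerate}
In a basic level, a rule is any three consecutive words consisting of a noun, then \rl{is}, then a noun, \rl{you} or \rl{win}. Theorem~\ref{thm:hall} needs nothing more. Theorem~\ref{thm:stack} also uses the following mechanics.
\begin{itemize}
\item \rl{and} abbreviates several rules as one sentence. Repeated rules count separately, so \rl{baba is keke and keke} turns a baba into two kekes.
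\item The subject of a sentence may carry conditions. The condition \rl{on} $Y$ selects the objects that share a tile with a $Y$, the condition \rl{without} $Y$ holds when the level contains no $Y$, and the prefix \rl{idle} holds on turns when the player waits.
\item The transformations of a turn are simultaneous. An affected object is replaced by one object for each transformation rule that applies to it. The new objects are not transformed again on that turn.
\item When \rl{open} objects step onto a tile of stationary \rl{shut} objects, or the reverse, the two kinds destroy each other in pairs until one kind runs out.
\end{itemize}

\subsection{Formalizing the source problems}

A \emph{two-counter machine} has two nonnegative integer counters and states $1,\dots,Q$, where $Q\ge2$, state $1$ is initial and state $Q$ is halting. In each other state, the machine either increments a counter and jumps to a given state, or tests a counter, decrements it if it is positive, and jumps to a state determined by the outcome. We use two forms of Minsky's theorem \cite{minsky}. It is RE-complete to decide whether a given machine halts from counters $(0,0)$. There is also a fixed machine for which it is RE-complete to decide, given $t$, whether it halts from $(t,0)$.

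Following Minsky and Conway \cite{conway}, we turn a machine into a map on integers. A \emph{piece} is a quadruple $(a,b,c,d)$ of positive integers. It stands for the partial map $an+b\mapsto cn+d$, where $n\ge0$ is an integer.

\begin{lemma}\label{lem:pieces}
From a two-counter machine one can compute finitely many pieces whose domains partition the positive integers not divisible by $Q$, and whose union $f$ has the following property. The machine halts from $(t,0)$ if and only if iterating $f$ from $Q(2^t-1)+1$ reaches a multiple of $Q$.
\end{lemma}

\begin{proof}
Every positive integer is uniquely $Q(x-1)+q$ with $x\ge1$ and $1\le q\le Q$. We encode state $q$ with counters $(t_1,t_2)$ by taking $x=2^{t_1}3^{t_2}$, so halting configurations become multiples of $Q$. Write $x=6n+r$ with $1\le r\le6$. For $q<Q$, a step of the machine multiplies $x$ by some $\lambda\in\{1,2,3,\frac12,\frac13\}$ and enters some state $q'$. Both depend only on $(q,r)$, and $\lambda r$ is a positive integer. For each such $(q,r)$ take the piece
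$\bigl(6Q,\ Q(r-1)+q,\ 6\lambda Q,\ Q(\lambda r-1)+q'\bigr)$.
\end{proof}

Our second source problem is the one used by Geller.

\begin{definition}
An instance of \textsc{pcp5-2} is a list of five pairs $(\alpha_i,\beta_i)$ of binary strings. A solution is a sequence $i_1,\dots,i_m$ with $m\ge1$ and $\alpha_{i_1}\cdots\alpha_{i_m}=\beta_{i_1}\cdots\beta_{i_m}$.
\end{definition}

Neary \cite{neary} proved that the existence of a solution is undecidable for five pairs, and a fixed-length code makes the alphabet binary. We may assume that no pair consists of two empty strings, since such an instance is trivially solvable.

\section{The hallway reduction}\label{sec:hall}

Fix $h\ge1$, a map $f$ from Lemma~\ref{lem:pieces}, and an integer $N_0\ge1$. We build a level that can be won exactly when iterating $f$ from $N_0$ reaches a multiple of $Q$.

The player's moves will be forced to trace a walk in a certain maze. Walking along particular rows of the maze moves a keke or a moon along the hallway, and their positions serve as two counters. The main obstacle is that a basic level has no walls, no hazards and no objects that move by themselves. The maze therefore does not appear in the level. Instead, each of its wall segments is enforced by a separate baba.

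\subsection{Drawing the maze}

The maze is a set of unit edges of the integer grid, in rows $0,\dots,8$ numbered upwards. A walk in it carries three counters $(K,M,R)$, which start at $(N_0,0,0)$. Traversing an edge to the right in row 3, 4 or 5 adds one to $K$, $M$ or $R$ respectively, and traversing it to the left subtracts one. Other edges have no effect.

Let $X$ be a counter with row $\rho$, let $j$ be a nonzero integer, and put $w=|j|+1$. The \emph{block} $[X+j]$ starting in column $g$ is the path
\[
(g,2)\to(g+w,2)\to(g+w,\rho)\to(g+w+j,\rho)\to(g+w+j,6)\to(g+2w,6)\to(g+2w,2).
\]
It adds $j$ to $X$ and leaves the other counters alone. Since $0<w+j<2w$, blocks placed end to end form a simple path.

The \emph{branch} for a piece $(a,b,c,d)$ consists of the twelve consecutive blocks
\begin{gather*}
[M+1]\,[R+1]\,[R-1]\,[M-1]\,[K-b]\ \bullet\ [K-a]\,[M+c]\ \bullet\\
[M+d]\,[K+1]\,[R+1]\,[R-1]\,[K-1]
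\end{gather*}
and three more paths. A \emph{bypass} joins the two points marked $\bullet$ by way of row 1, as in Figure~\ref{fig:maze}. An \emph{entrance} runs straight down from the start of the first block to row 0. An \emph{exit} runs one unit right from the end of the last block, and then straight up to row 7. A branch has exactly one cycle, and going around it changes $(K,M)$ by $\pm(-a,c)$. We call the entrance together with the first four blocks the \emph{lower gate}, and the last four blocks together with the exit the \emph{upper gate}.

\begin{figure}[ht]
\centering
\begin{tikzpicture}[scale=0.45]
\foreach \y/\n in {3/K,4/M,5/R}{
  \draw[dotted] (-0.5,\y)--(14.5,\y);
  \node[left] at (-0.5,\y) {\footnotesize row \y\ ($\n$)};}
\draw[thick] (0,2)--(3,2)--(3,3)--(1,3)--(1,6)--(6,6)--(6,2)--(10,2)
  --(10,4)--(13,4)--(13,6)--(14,6)--(14,1)--(0,1)--cycle;
\fill (0,2) circle (0.18);
\fill (14,2) circle (0.18);
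\end{tikzpicture}
\caption{The blocks $[K-2]\,[M+3]$ and their bypass. Each clockwise lap trades two units of $K$ for three units of $M$.}\label{fig:maze}
\end{figure}

From left to right, in disjoint ranges of columns, draw one branch for each piece of $f$, a \emph{return branch} for $(1,1,1,1)$, and a \emph{final branch} for $(Q,Q,1,1)$. Put the first entrance at $(0,0)$. Join all the entrances along row 0, and join all the exits except the last along row 7. Extend the last exit up to row 8.

Finally, magnify the drawing by the factor
\[s=h+4,\]
and let $\Gamma\subset\mathbb Z^2$ be the set of integer points on the result. Two points of $\Gamma$ are adjacent only if they are consecutive along an edge. A step in a counter's row now changes that counter by $1/s$. We keep the word \emph{row} for the original rows of the maze, so that row $i$ lies at \emph{height} $is$.

The \emph{cursor} $\bz\in\mathbb Z^2$ is the sum of the unit vectors that the player has chosen so far. We write $y$ for its height.

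\subsection{Enforcing the maze}

A \emph{wall} is a pair $(\bp,\bu)$, where $\bp\in\Gamma$ and $\bu$ is a unit vector with $\bp+\bu\notin\Gamma$.

\begin{lemma}\label{lem:side}
For every wall $(\bp,\bu)$ there is a unit vector $\bv\perp\bu$ such that neither $\bp+2\bu+\bv$ nor $\bp+2\bu+2\bv$ lies in $\Gamma$.
\end{lemma}

\begin{proof}
Suppose that $\bu$ is vertical; the other case is symmetric. The point $\bp$ is not interior to a vertical edge, so its height is a multiple of $s$. The height of $\bp+2\bu$ is then not a multiple of $s$, so all points of $\Gamma$ at that height lie in columns divisible by $s$. Since $s\ge5$, at most one of the five points $\bp+2\bu+(i,0)$ with $|i|\le2$ lies in $\Gamma$. Choose $\bv$ to avoid it.
\end{proof}

Each wall gets a \emph{guard gadget}, centered at a tile $\bo$ of its own large empty room (Figure~\ref{fig:gadgets}). The guard has an \rl{is} at $\bo+\bu+\bv$, and nouns at $\bo$ and $\bo+\bu+2\bv$. The nouns are \rl{baba} and \rl{skull}, assigned so that moving the word at $\bo$ to $\bo+\bu$ would spell \rl{baba is skull}. The guard also has one baba, which starts at $\bo-\bp-\bu$.

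As long as this baba is \rl{you} and has met no word, it stands at $\bo+\bz-\bp-\bu$. That tile holds a word only when
\[\bz\in\{\bp+\bu,\ \bp+2\bu+\bv,\ \bp+2\bu+2\bv\},\]
and none of these points is in $\Gamma$. So no guard is disturbed while the cursor stays in $\Gamma$. If the cursor leaves $\Gamma$ through the wall $(\bp,\bu)$, the corresponding baba pushes the word at $\bo$ and forms \rl{baba is skull}.

The same move may disturb other guards, but it cannot form a different rule in them. The two nouns of a guard initially differ in position by $\bu+2\bv$, and one move changes this difference by at most a unit vector. In a sentence the difference is twice a unit vector, so it must be $2\bv$, which is the intended order.

\begin{figure}[ht]
\centering\small
\begin{tabular}{|c|c|c|}\hline
\textit{baba}&&\\\hline
\rl{baba}&&\\\hline
&\rl{is}&\rl{skull}\\\hline
\end{tabular}
\qquad\qquad
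\begin{tabular}{|c|c|c|}\hline
\rl{you}&\textit{baba}&\rl{you}\\\hline
\rl{keke}&\rl{is}&\rl{you}\\\hline
\rl{you}&\textit{baba}&\rl{you}\\\hline
\end{tabular}

\bigskip
\begin{tabular}{|c|c|c|c|c|c|c|l}
\multicolumn{1}{c}{$-s-1$}&\multicolumn{1}{c}{}&\multicolumn{1}{c}{$-2$}&\multicolumn{1}{c}{$-1$}&\multicolumn{1}{c}{$0$}&\multicolumn{1}{c}{}&\multicolumn{1}{c}{$s$}&\\\cline{1-7}
\rl{you}&$\cdots$&\rl{baba}&\rl{baba}&\rl{you}&$\cdots$&\rl{you}&\\\cline{1-7}
\textit{rock}&&&\rl{is}&\textit{moon}&&\textit{keke}&$\to$ hallway\\\cline{1-7}
\rl{you}&$\cdots$&\rl{skull}&\rl{you}&\rl{you}&$\cdots$&\rl{you}&\\\cline{1-7}
\end{tabular}
\caption{Top left: a guard with $\bu$ pointing down, when $\bz=\bp$. Top right: a carrier. Bottom: the initial state of the mouth when $N_0=1$. Italics denote objects other than words.}\label{fig:gadgets}
\end{figure}

\subsection{Switching rules}

We switch rules on and off by sliding an \rl{is} past a table of words. Rodriguez \cite{rodriguez} used a travelling \rl{is} to cycle through rules; ours is carried by babas and follows the cursor.

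The \emph{shaft} is a vertical corridor one tile wide. All other tiles in its rows hold words, so nothing in the shaft can step sideways. A \emph{carrier gadget} is an \rl{is} in the shaft with one baba directly above it and one directly below. On a vertical move, the rear baba pushes the \rl{is} while the front baba steps ahead. Thus, while \rl{baba is you} holds, the carrier follows the height of the cursor.

We use five carriers. Each has its own $8s+5$ consecutive tiles of the shaft, labelled $-2,\dots,8s+2$ upwards, and its \rl{is} starts at label 0. For each label listed in the table below, we put the first word of the carrier's rule to the left of the shaft and the last word to the right. At the other labels we put \rl{you} on both sides, which forms no rule.

\begin{center}
\begin{tabular}{|l|l|}\hline
Rule of the carrier & Heights at which the carrier forms it\\\hline\hline
\rl{keke is you} & $3s-h<y\le3s$\\\hline
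\rl{moon is you} & $4s-h<y\le4s$\\\hline
\rl{rock is you} & $y=5s$\\\hline
\rl{baba is you} & $1\le y\le8s$ and $y\ne7s$\\\hline
\rl{baba is win} & $y=8s$\\\hline
\end{tabular}
\end{center}

The shaft does not supply \rl{baba is you} when the cursor is in row 0 or row 7. There the rule must come from the next gadget.

\subsection{Testing for zero}

The \emph{mouth} is a horizontal corridor with tiles numbered $-s-1,\dots,s$. It leads into the top line of the hallway, where the numbering continues. All other tiles in the mouth's columns hold words, so nothing in the mouth can step vertically. Initially there is a rock on tile $-s-1$, a moon on tile $0$, and a keke on tile $sN_0$. Tile $-1$ holds an \rl{is}, which we call the \emph{latch}.

Above tiles $-2$ and $-1$ we put the word \rl{baba}. Below them we put \rl{skull} and \rl{you} respectively. The latch therefore forms \rl{baba is skull} on tile $-2$, forms \rl{baba is you} on tile $-1$, and forms no rule elsewhere. In a zero test, the rock first pushes the latch to tile 0. The keke or the moon must then reach tile 0 to push it back.

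\subsection{Constructing the level}

Let $\Lambda$ be the largest column of $\Gamma$. The level has three horizontal bands. The top band holds the guards' rooms side by side. Each room is $2\Lambda+9$ tiles wide and $16s+9$ tall, which is enough for every cursor position within one step of $\Gamma$. The middle band is $5(8s+5)$ tiles tall and has the shaft in its second column. The bottom band is $h+2$ tiles tall and has the mouth in its second line from the top. The mouth occupies the last $2s+2$ columns of the level, and the rooms, the shaft and the shaft's table all lie to the left of those columns.

Every tile outside the rooms, the shaft and the mouth that has not yet been given a word receives the word \rl{you}. This supplies the full lines of words that the shaft and the mouth require. Every rule contains an \rl{is}, so the filler creates no additional rules. The height of the level depends only on $h$, and $N_0$ affects only the position of the keke. If $N_0=1$, the hallway starts empty.

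\subsection{Proof of reduction}

Waiting has no effect in this level, so we ignore it. Call a move \emph{fatal} if it takes the cursor out of $\Gamma$, or takes the keke or the moon to tile $-1$. Call a play \emph{live} if it contains no fatal move and \rl{baba is you} holds before each of its moves. In a live play, the guards and carriers follow the cursor as described above.

\begin{lemma}\label{lem:inv}
The following hold at the end of every live play.
\begin{enumerate}
\item The keke, the moon and the rock are in columns $sK$, $sM$ and $sR-s-1$ of the mouth or hallway, and $K,M\ge0$.
\item The latch is on tile $-1$ or $0$. It is strictly to the right of the rock, and strictly to the left of the keke and the moon.
\item If the cursor is in row 0, then $K\ge1$, and the latch is on tile $-1$ if and only if $M=0$. The same holds in row 7 with $K$ and $M$ exchanged.
\end{enumerate}
\end{lemma}

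\begin{proof}
All three statements hold initially. We use induction on the number of moves.

(1) When $h>1$, vertical moves can displace the keke inside the hallway. Let $\delta\in\{0,\dots,h-1\}$ be its distance below the top line. We claim that
\[\delta\le\max(0,\,3s-y).\]
A downward move increases $\delta$ by at most one, and can do so only if $y\le3s$, in which case the bound also increases by one. An upward move from $3s-h<y\le3s$ decreases $\delta$ unless it is already zero. After an upward move from $y\le3s-h$, the bound is still at least $h-1$. An upward move from $y>3s$ leaves $\delta=0$. This proves the claim.

Among the heights at which the keke is \rl{you}, only $y=3s$ has horizontal steps in $\Gamma$. There $\delta=0$, so the keke is in line with the mouth and its step succeeds. Its column is therefore $sK$, and $K\ge0$ because no move was fatal. The moon is treated in the same way. The counter $R$ changes only in the consecutive blocks $[R+1]\,[R-1]$ of a gate. Hence $0\le R\le1$, with $R=0$ outside these blocks, and the rock stays in the mouth on tile $sR-s-1$.

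(2) We first show that $K,M\ge1$ whenever $R>0$. In a lower gate, $K$ is constant. The cursor enters the gate either from row 0, where $K\ge1$ by induction, or backwards through $[K-b]$, on whose far side $K$ was nonnegative. So $K\ge1$ throughout the gate. The two $R$-blocks lie between $[M+1]$ and $[M-1]$. Whichever side the cursor came from, $M$ is one larger in these blocks than an earlier nonnegative value, so $M\ge1$. In an upper gate the same argument applies with $K$ and $M$ exchanged, using the block $[M+d]$.

The rock can push the latch only by stepping onto tile $-1$. The latch then goes to tile 0, and since $R=1$, the keke and the moon are in columns at least $s$. In a move that is not fatal, the keke or the moon can push the latch only by stepping onto tile 0. The latch then goes to tile $-1$, and since $K$ or $M$ is zero, the rock is on tile $-s-1$. Both events preserve (2).

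(3) Moves along row 0, along row 7, or between rows 7 and 8 change nothing in the mouth. Suppose that the cursor arrives in row 0 through a lower gate. We have just seen that $K\ge1$. There are two cases.

Suppose first that the cursor has not visited a point of this gate with $R=1$ since it was last in row 0. Then it entered the gate from row 0 and has stayed inside. When it left row 0, \rl{baba is you} held, so the latch was on tile $-1$ and $M$ was zero. The gate is a path, so $M$ is zero again. The rock has not reached tile $-1$, so the latch has not moved.

Otherwise, consider the last such visit. The rock was on tile $-1$, so the latch was on tile 0 by (2). Since then $K\ge1$ has been constant, the rock has not returned to tile $-1$, and the only edge affecting $M$ has been the one in $[M+1]$. The least value of $M$ during this period is thus its present value. The latch has been pushed to tile $-1$ if and only if that value is zero.

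Arrival in row 7 through an upper gate is symmetric, with the first arrival falling under the second case.
\end{proof}

\begin{lemma}\label{lem:live}
Every winning play is live. A live play wins if and only if the cursor reaches row 8.
\end{lemma}

\begin{proof}
If \rl{baba is you} fails at the end of a live play, the cursor is in row 0 or 7. Then nothing is \rl{you}, and the state never changes again.

Now suppose that a live play is followed by a fatal move while \rl{baba is you} holds. If the cursor leaves $\Gamma$, a guard forms \rl{baba is skull}. If the keke or the moon steps from tile 0 to tile $-1$, then by Lemma~\ref{lem:inv}(2) it pushes the latch to tile $-2$, forming the same rule. Either way, all babas become skulls. From then on only the keke, the moon or the rock can be \rl{you}. These are confined to the mouth and the hallway by lines of words that reach the border, and the latch is the only word they can move. The latch can form only \rl{baba is you} and \rl{baba is skull}. So no baba reappears and no other object becomes \rl{win}.

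In a live play, something is \rl{win} exactly when $y=8s$. At that height the babas are both \rl{you} and \rl{win}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hall}]
By Lemmas~\ref{lem:inv} and~\ref{lem:live}, the level can be won if and only if the maze has a walk from $(0,0)$ to row 8 such that
\begin{equation}\label{eq:walk}
K,M\ge0\text{ throughout},\qquad M=0\text{ in row 0},\qquad K=0\text{ in row 7}.
\end{equation}
Let $H$ be the set of positive integers from which zero or more applications of $f$ reach a multiple of $Q$. We show that such a walk exists if and only if $N_0\in H$.

First, consider the branch of a piece $(a,b,c,d)$. Starting at its entrance with $(K,M)=(an+b,0)$ and $n\ge0$, walk to the first marked point, go around the cycle $n$ times, take the bypass, and continue to the exit. This walk obeys \eqref{eq:walk} and ends with $(K,M)=(0,cn+d)$. Its reversal obeys \eqref{eq:walk} as well. So the player can turn $(N,0)$ into $(0,f(N))$ through a branch of $f$, and then into $(f(N),0)$ by descending the return branch. If $N_0\in H$, repeating this produces a multiple of $Q$, and the player climbs the final branch to row 8.

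Conversely, take any walk to row 8 that obeys \eqref{eq:walk}. Whenever it is in row 0 or row 7, call $K+M$ its \emph{value}. The value can change only during an excursion into a single branch, say that of $(a,b,c,d)$. An excursion that returns to the end where it began changes $(K,M)$ by $n(-a,c)$ for some integer $n$. One of the counters is zero both before and after, so $n=0$. An excursion from row 0 to row 7 changes $(K,M)$ by $(-b,d)+n(-a,c)$, so it takes the value $an+b$ to the value $cn+d$. Here $n\ge0$, because $M=cn$ at the last visit to the second marked point. An excursion from row 7 to row 0 is the reversal of one of these.

Hence, until the walk first crosses the final branch, each change of value has the form $N\to f(N)$ or $f(N)\to N$. Since $f$ is a function and is undefined on multiples of $Q$, we have $N\in H$ if and only if $f(N)\in H$. (That backward steps of a deterministic computation are harmless is an observation of Post \cite{post}.) The first crossing of the final branch starts in row 0 with a value $Qn+Q\in H$. Therefore $N_0\in H$.

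By Lemma~\ref{lem:pieces}, taking $N_0=1$ reduces halting from $(0,0)$ to \textsc{baba+}$h$. Properties 1 and 2 hold by construction. Property 3 holds because in a live play no transformation rule is formed, and only the keke and the moon can share a tile or enter the hallway. For the last assertion, use the fixed machine of Section~\ref{sec:back} and take $N_0=Q(2^t-1)+1$. Only the keke's starting position depends on $t$. The set of winning positions is in RE because plays can be enumerated and simulated.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:one}]
Only finitely many kinds of object can occur, and a tile holds at most six of each kind. So the rectangle has finitely many possible contents. A state with at most one object in the hallway is described by an integer $n\ge0$ and finitely many bits. The integer is that object's distance from the rectangle, or zero if there is no such object. The bits give the contents of the rectangle and the kind and vertical position of the object.

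In a basic level, the properties and transformations of an object depend only on its kind and the current rules. If $n\ge3$, the object cannot touch anything from the rectangle during the next turn. The effect of a move on the finite data, and the change in $n$, are then independent of $n$. Discard all transitions that put a second object in the hallway. What remains is a computable one-counter automaton, in which we ask whether a winning state is reachable. This is an instance of the emptiness problem for pushdown automata, which is decidable.
\end{proof}

\section{The stack reduction}\label{sec:stack}

We now reduce \textsc{pcp5-2} to \textsc{baba-stack}. As in Paterson's encoding of the Post correspondence problem \cite{paterson}, we store the two strings as numbers. We compare them by colliding two rows of \rl{open} and \rl{shut} objects and detecting the result with \rl{without}, an idea taken from Geller \cite{geller}.

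Appending a string of length $\ell$ multiplies a number by the $\ell$th power of the base, whereas a fixed set of rules offers only fixed multipliers. We spend no tiles on a loop that counts to $\ell$. The player may shift either number at will, and we choose the digits so that any wrong number of shifts spoils the final comparison.

\subsection{Constructing the level}

The level has two rows and 33 columns. The first 26 tiles of each row hold the following sentences, one after another.

\begin{center}
\begin{tabular}{|c|c|l|}\hline
Row & Columns & Sentence\\\hline\hline
top & 1--10 & \rl{idle rock on baba is box and baba and flag}\\
& 11--19 & \rl{keke is baba and baba and baba and baba}\\
& 20--26 & \rl{flag without baba is you and win}\\\hline
bottom & 1--8 & \rl{idle baba on rock is keke and keke}\\
& 9--11 & \rl{box is rock}\\
& 12--16 & \rl{baba and keke is you}\\
& 17--21 & \rl{baba on ice is open}\\
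& 22--26 & \rl{baba on grass is shut}\\\hline
\end{tabular}
\end{center}

Where two sentences meet, a noun or property is followed directly by a noun, so no rule spans the junction. The level is too short for vertical rules. The words can be pushed only from the right, against the left border, so they never move.

The other seven columns form the \emph{track}. Each top tile of the track holds one ice, and each bottom tile holds one grass. A track column has \emph{type} $(p,q)$ if it starts with $p$ rocks on its top tile and $q$ rocks on its bottom tile. Both tiles of the first track column also start with seven babas.

It remains to choose the types. Put $e(0)=7$ and $e(1)=11$. For a nonempty binary string $w=w_{\ell-1}\cdots w_0$ and $\kappa\in\{1,4\}$, define the positive integers
\[
\langle w\rangle=\sum_{t<\ell}e(w_t)\,8^t,
\qquad
P_\kappa(w)=\kappa+\sum_{t<\ell}\bigl(e(w_t)-\kappa\bigr)\,8^t .
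\]
For the empty string, both are zero. The track has two \emph{shift columns}, of types $(1,0)$ and $(0,4)$, and five \emph{pair columns}, of types $\bigl(P_1(\alpha_i),P_4(\beta_i)\bigr)$ for $i=1,\dots,5$. No type is $(0,0)$.

\subsection{Writing and comparing numbers}

Let $T_0(x)=x$, and let $T_p(x)=8x+p$ for $p>0$. To \emph{apply} a column of type $(p,q)$ to $(x,y)$ is to replace it by $(T_p(x),T_q(y))$.

\begin{lemma}\label{lem:track}
The level can be won if and only if some nonempty sequence of columns, applied to $(7,7)$, gives a pair with $x=y$.
\end{lemma}

\begin{proof}
Until the first vertical move, all babas and kekes are in one column, because they move together and both rows are stopped at the same places. Call a state \emph{settled} if it has no keke and no box. In a settled state, let $x$ and $y$ count the babas in the top and bottom rows. Horizontal moves preserve these numbers.

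Suppose that the player waits in a settled state. A tile with $x\ge1$ babas and $p\ge1$ rocks then holds $2x$ kekes, $p$ babas, $p$ boxes and $p$ new flags in their place. A tile without rocks is unchanged. On the next turn neither \rl{idle} sentence applies, since either the player moves or the babas' column contains no rock. On that turn the kekes become $8x$ babas and the boxes become rocks again. If that turn is a wait or a horizontal move, the state is settled once more and the column has been applied to $(x,y)$. So the player can apply any sequence of columns, and can change $(x,y)$ in no other way. A flag exists exactly when the player has begun to apply at least one column.

Winning requires a flag and no baba. Before the first vertical move, a baba is present at the end of every turn. That move sends the babas and kekes of one row into the other row, whose occupants are stopped by the border. From a settled state, the babas cancel in pairs and $|x-y|$ of them remain. From an unsettled state, the kekes survive and become babas before victory is checked. So this move wins exactly when the state is settled, $x=y$, and some column has been applied.

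If the move does not win, then either there are no babas and no flags, and the level is frozen, or some babas remain. In the second case, all babas and kekes share a single tile from then on. The babas are all \rl{open} or all \rl{shut}, so no more cancel. Whenever they turn into kekes, the rocks beneath them produce new babas. A baba is thus present after every turn, and the level cannot be won.
\end{proof}

\subsection{Proof of reduction}

\begin{proof}[Proof of Theorem~\ref{thm:stack}]
We show that the condition in Lemma~\ref{lem:track} holds if and only if the \textsc{pcp5-2} instance has a solution.

First, let $i_1,\dots,i_m$ be a solution. If $w$ has length $\ell\ge1$, then applying $T_\kappa$ exactly $\ell-1$ times and then $T_{P_\kappa(w)}$ sends $x$ to
\[
8^\ell x+\kappa(8+\dots+8^{\ell-1})+P_\kappa(w)=8^\ell x+\langle w\rangle .
\]
For $i=i_1,\dots,i_m$ in turn, apply the first shift column $\max(|\alpha_i|-1,0)$ times, the second shift column $\max(|\beta_i|-1,0)$ times, and then pair column $i$. Since $7=\langle0\rangle$, the results are $\langle0\alpha_{i_1}\cdots\alpha_{i_m}\rangle$ and $\langle0\beta_{i_1}\cdots\beta_{i_m}\rangle$, which are equal.

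Conversely, take a nonempty sequence of columns that ends with $x=y$. Let $i_1,\dots,i_m$ be its pair columns, in order. We analyze $x$, with $\kappa=1$. The same analysis applies to $y$, with $\kappa=4$ and the strings $\beta_i$.

Suppose that $n$ of the applications change $x$. Number them $0,\dots,n-1$, from last to first. We write letters on positions $0,1,2,\dots$, numbered from right to left. If application $t$ is pair column $i$, write $\alpha_i$ with its last letter on position $t$. Also write a single letter $0$ on position $n$, to represent the initial value 7. A position may receive several letters or none. Expanding the definitions gives $x=\sum_{t\ge0}D_t8^t$, where
\[
D_t=\sum_{\text{letters $\sigma$ on position $t$}}\bigl(e(\sigma)-\kappa\bigr)\ +\
\begin{cases}\kappa&\text{if }t\le n,\\0&\text{if }t>n.\end{cases}
\]
Let $\tau$ be the least position that does not carry exactly one letter. For $t<\tau$, the digit $D_t$ will turn out to be $e(\sigma)$, where $\sigma$ is the letter on position $t$. There are two cases.

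If $\tau>n$, then position $n$ carries only the initial letter, so no other string reaches position $n$ or beyond. Then $\tau=n+1$ and $D_\tau=0$, and positions $n,\dots,0$ spell $0\alpha_{i_1}\cdots\alpha_{i_m}$. In this case we call $x$ \emph{exact}.

If $\tau\le n$, then position $\tau$ carries zero letters or two. Indeed, at most one string has its last letter there, and at most one extends there from position $\tau-1$. So $D_\tau$ is either $\kappa$ or $e(\sigma)+e(\sigma')-\kappa$ for two letters $\sigma,\sigma'$.

In both cases $\tau\le n+1$, so $D_t=e(\sigma)$ for $t<\tau$, as claimed. The possible digits up to position $\tau$ are as follows.

\begin{center}
\begin{tabular}{|l|c|c|}\hline
Position & Digit & Residue modulo 8\\\hline\hline
below $\tau$, in $x$ or $y$ & $7,\ 11$ & $7,\ 3$\\\hline
$\tau$, in an exact number & $0$ & $0$\\\hline
$\tau$, in an inexact $x$ & $1,\ 13,\ 17,\ 21$ & $1,\ 5$\\\hline
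$\tau$, in an inexact $y$ & $4,\ 10,\ 14,\ 18$ & $2,\ 4,\ 6$\\\hline
\end{tabular}
\end{center}

Write $D'_t$ and $\tau'$ for the corresponding quantities of $y$. Since $x=y$, whenever the digits agree at all positions below $t$ we have $D_t\equiv D'_t\pmod 8$. The digits 7 and 11 have different residues, so induction gives $D_t=D'_t$ for all $t<\min(\tau,\tau')$. The two digits at position $\min(\tau,\tau')$ are therefore congruent, and at least one of them is not from the first line of the table. The four sets of residues are pairwise disjoint, so $\tau=\tau'$ and both numbers are exact. Their digits agree, and hence
\[\alpha_{i_1}\cdots\alpha_{i_m}=\beta_{i_1}\cdots\beta_{i_m}.\]
The sequence of columns is nonempty, so $n\ge1$ for at least one of $x$ and $y$. By exactness, position 0 of that number carries a letter from a pair column. Thus $m\ge1$, and we have a solution.

The level is computable from the instance, and only the ten tiles of the pair columns depend on it. Since \textsc{pcp5-2} is undecidable, the theorem follows.
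\end{proof}

\section{Conclusion}

Given an infinite hallway, \textit{Baba is You} is undecidable with no properties beyond \rl{you} and \rl{win}. For such levels the thresholds are exact: the hallway needs a height of one tile, and it needs to hold two objects. We have not minimized the number of nouns, and we do not know whether basic levels with a single noun are decidable. With unbounded stacks in place of a hallway, 66 tiles suffice. We have no matching lower bound there. Since 52 of those tiles hold words, a shorter set of rules seems the most promising way to shrink the level further.

\begin{thebibliography}{11}

\bibitem{ah}
Zachary Abel and Della Hendrickson. Baba is universal. In \emph{12th International Conference on Fun with Algorithms (FUN 2024)}, LIPIcs 291, pages 1:1--1:15, 2024.

\bibitem{conway}
John H. Conway. Unpredictable iterations. In \emph{Proceedings of the 1972 Number Theory Conference}, pages 49--52. University of Colorado, Boulder, 1972.

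\bibitem{recursed}
Erik Demaine, Justin Kopinsky, and Jayson Lynch. Recursed is not recursive: A jarring result. arXiv:2002.05131, 2020.

\bibitem{geller}
Jonathan Geller. Baba is You is undecidable. arXiv:2205.00127, 2022.

\bibitem{hamilton}
Linus Hamilton. Braid is undecidable. arXiv:1412.0784, 2014.

\bibitem{minsky}
Marvin L. Minsky. \emph{Computation: Finite and Infinite Machines}, Chapter 14. Prentice-Hall, 1967.

\bibitem{mario}
MIT Hardness Group et al. You can't solve these Super Mario Bros.\ levels: Undecidable Mario games. arXiv:2405.10546, 2024.

\bibitem{neary}
Turlough Neary. Undecidability in binary tag systems and the Post correspondence problem for five pairs of words. In \emph{32nd International Symposium on Theoretical Aspects of Computer Science (STACS 2015)}, LIPIcs 30, pages 649--661, 2015.

\bibitem{paterson}
Michael S. Paterson. Unsolvability in $3\times3$ matrices. \emph{Studies in Applied Mathematics}, 49:105--107, 1970.

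\bibitem{post}
Emil L. Post. Recursive unsolvability of a problem of Thue. \emph{Journal of Symbolic Logic}, 12:1--11, 1947.

\bibitem{rodriguez}
Matthew Rodriguez. Baba is Turing complete: A sketch of a proof (v2). TwitLonger post, 25 March 2019.

\end{thebibliography}

\end{document}
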